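# Sum Secrecy Capacity of $K$-User Gaussian Interference Channels: The Order of the Gap to the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-user Gaussian interference channel has $\frac{K(K-1)}{2K-1}$ sum secure degrees of freedom (d.o.f.), whether its messages are kept secret from the unintended receivers (IC-CM), from an external eavesdropper (IC-EE), or from both (IC-CM-EE). We determine the exact order of the next term of the sum secrecy capacity as the power $P$ grows. For $K\ge3$ and almost all constant real gains, known to all nodes, the capacity is
$$\frac{K(K-1)}{2K-1}\cdot\frac12\log P-\Theta\big((\log P)^{1-1/\mu}\big),$$
with constants that depend on the gains. Here $\mu=(K-1)(K-2)$ for IC-CM, and $\mu=(K-1)^2$ for IC-EE and IC-CM-EE. Each further non-colluding eavesdropper adds $K-1$ to $\mu$. Thus the gap to the d.o.f. approximation is unbounded, and it separates models with equal d.o.f. In contrast, for rational cross gains and almost all direct gains, the gap is bounded for every $K$. The converse holds for all codes and rests on a dimension-free inequality for differential entropy. The achievable scheme uses jamming signals that align with the interference only to within the noise level.

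## 1 Introduction

The secrecy capacity of a wiretap channel has been known since the work of Wyner [2], Csiszár and Körner [3], and Leung-Yan-Cheong and Hellman [4]. With several independent transmitters, exact capacities are rare, and much of the theory concerns the secure d.o.f., the coefficient of $\frac12\log P$ at high power. Its main tools are cooperative jamming [5] and interference alignment [6], [7].

For the $K$-user interference channel, Koyluoglu et al. [8] used alignment to obtain secure d.o.f. that grow linearly with $K$. Xie and Ulukus [1] found the exact value,
$$D_K=\frac{K(K-1)}{2K-1},$$
for almost all gains, and showed that it is the same for IC-CM, IC-EE and IC-CM-EE. The secure d.o.f. region was found in [9]. In terms of the sum secrecy capacity $C_{s,\Sigma}(P)$, these results say that the gap
$$G(P)=D_K\cdot\tfrac12\log P-C_{s,\Sigma}(P)$$
lies between $-O(1)$ and $o(\log P)$. To our knowledge, neither bound has been improved for generic gains and $K\ge3$. They leave open how well the d.o.f. approximate the capacity, and whether the three secrecy requirements are equally costly.

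Finer results are known for related problems. Without secrecy, constant gaps have been obtained outside outage sets for the two-user X channel [10] and the symmetric interference channel [11]. For vector space alignment, Li and Özgür [12] bounded the rate of approach to $K/2$ d.o.f. as the channel diversity grows. Sumset inequalities were brought to the study of d.o.f. in [13], [14]. The closest result in additive combinatorics concerns finite sets $A\subset\mathbb R$ and transcendental $\lambda$. The least value of $\log(|A+\lambda A|/|A|)$ has order $\sqrt{\log|A|}$, by a construction of Konyagin and Łaba [15] and a theorem of Conlon and Lim [16]. That theorem does not give a channel converse, which must allow for noise and be uniform in the block length.

In this paper, we determine the order of $G(P)$ for almost all gains. For three users, it is $(\log P)^{1/2}$ in IC-CM, and $(\log P)^{3/4}$ in IC-EE and IC-CM-EE. The proof has three components:

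1. **An entropy inequality.** We bound the entropy growth of a random vector under dilation by a polynomial in given numbers. The bound is linear in the degree and the bit length of the coefficients, however many terms the polynomial has. We combine the matrix factorizations of Backelin and Herzog [17], the evaluation method of Paterson and Stockmeyer [18], and a minimization argument adapted from Raghavan [19], who builds on Gowers, Green, Manners and Tao [20].

2. **The converse.** A code that nearly meets the bounds of [1] has inputs that are nearly invariant under the normalized cross gains. Polynomials in these gains approximate the direct gains to within the noise level. The inputs are then nearly invariant under the direct gains too, which prevents decoding.

3. **The achievable scheme.** In [1], a jamming signal is built from powers of its own direct gain, so that it aligns at its own receiver. We use no such powers. The pigeonhole principle supplies enough signals that align to within the noise level. We show that a random choice of constellation makes these signals mask the messages at every observer at once.

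## 2 System Model, Definitions and the Results

There are $K\ge2$ transmitter-receiver pairs and $E\ge0$ external eavesdroppers, each node with one antenna. We call the receivers $r=1,\dots,K$ and the eavesdroppers $r=K+1,\dots,K+E$ *observers*. Observer $r$ receives
$$Y_r=\sum_{j=1}^K h_{jr}X_j+N_r. \tag{1}$$
The noises are independent standard Gaussians, and each input has average power at most $P$. The gains are real, nonzero, constant and known to all nodes. The gains $h_{jr}$ with $j\ne r$, including those of the eavesdroppers, are the *cross gains*.

Transmitter $i$ encodes a uniform message $W_i$ of rate $R_i$ into an $n$-vector $\mathbf X_i$, using private randomness. The messages and the randomness of different transmitters are independent. Write $W_{-r}=(W_j)_{j\ne r}$, which comprises all messages when $r>K$. A rate tuple is achievable if, for every $\epsilon>0$, some code has decoding error probabilities at most $\epsilon$ and satisfies
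$$I(W_{-r};\mathbf Y_r)\le n\epsilon \tag{2}$$
at each *untrusted* observer $r$. Observers do not collude. The three models are:

1. IC-CM: $E=0$, and all receivers are untrusted.
2. IC-EE: $E\ge1$, and all eavesdroppers are untrusted.
3. IC-CM-EE: $E\ge1$, and all observers are untrusted.

The models of [1] are those with $E\le1$. The capacity $C_{s,\Sigma}(P)$ is the supremum of the achievable sum rates. Logarithms are to base two. Implied constants may depend on $K$, $E$ and the gains, but not on $P$, $n$ or the code.

**Theorem 1.** *Let $\mu=(K-1)(K-2+E)$, and suppose $\mu\ge2$, that is, $K\ge3$ or $E\ge2$. In each of the three models, for almost all gains,*
$$C_{s,\Sigma}(P)=D_K\cdot\tfrac12\log P-\Theta\big((\log P)^{1-1/\mu}\big)\qquad(P\to\infty).$$

In particular, for $K\ge3$ and almost all gains, the capacity of IC-CM exceeds that of IC-EE with one eavesdropper by $\Theta\big((\log P)^{1-1/(K-1)^2}\big)$.

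**Theorem 2.** *In each of the three models, $C_{s,\Sigma}(P)=D_K\cdot\frac12\log P+O(1)$ as $P\to\infty$ in the following cases:*

*(a) $K=2$ and $E\le1$, for almost all gains.*

*(b) Any $K$ and $E$ and any nonzero rational cross gains, for almost all direct gains, and also when the direct gains are square roots of distinct primes.*

The achievability parts hold even if $n\epsilon$ in (2) is replaced by $\epsilon$.

## 3 Preliminaries

### 3.1 Normalization of the Gains

Scaling the inputs and outputs replaces $h_{jr}$ by $c_{jr}=h_{jr}/(a_jb_r)$. It changes the powers and the noise variances only by constant factors. From now on, $X_j$ and $Y_r$ denote the scaled signals, and $\kappa_r=c_{rr}$.

Consider the bipartite graph of transmitters and observers whose edges are the cross links. It has $2K+E$ vertices and $K(K-1+E)$ edges. In the setting of Theorem 1 it is connected, and we choose the scaling so that $c_{jr}=1$ on a spanning tree. The other cross gains are denoted by $\lambda=(\lambda_1,\dots,\lambda_\nu)$, where
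$$\nu=K(K-1+E)-(2K+E-1)=\mu-1. \tag{3}$$
Once the gains on the tree are fixed, the coordinates of $(\lambda,\kappa)$ are fixed nonzero multiples of the remaining gains. Hence a property of almost all $(\lambda,\kappa)$ holds for almost all channels.

In Theorem 2(a) the graph is a forest, so all cross gains can be scaled to one. In Theorem 2(b) we clear denominators. In these two cases we set $\nu=0$. Thus, in every case, each cross gain is a nonzero integer or one of $\lambda_1,\dots,\lambda_\nu$.

### 3.2 Diophantine Approximation

For an integer $t\ge1$, let $\mathcal P_t$ be the set of integer polynomials in $\nu$ variables with total degree at most $t$ and with absolute coefficient sum at most $2^t$. Then
$$\mathcal P_s\mathcal P_t\subset\mathcal P_{s+t},\qquad \mathcal P_t\pm\mathcal P_t\subset\mathcal P_{t+1},\qquad \log|\mathcal P_t|=\Theta(t^{\nu+1}).$$
We use the following theorem of Mikhailov [21]. For $\nu\ge1$ and almost every $\lambda\in\mathbb R^\nu$, there is a constant $A$ such that
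$$|p(\lambda)|\ge2^{-At^{\nu+1}}\qquad\text{for all }t\ge1\text{ and all nonzero }p\in\mathcal P_t. \tag{4}$$
For $\nu=0$, (4) is trivial.

We call $(\lambda,\kappa)$ *Diophantine* if, for some $A$,
$$\Big|\sum_{T\subset\{1,\dots,K\}}p_T(\lambda)\prod_{i\in T}\kappa_i\Big|\ge2^{-At^{\nu+1}} \tag{5}$$
whenever $t\ge1$ and the polynomials $p_T\in\mathcal P_t$ are not all zero. This implies (4). It also implies that the products $\prod_{i\in T}\kappa_i$ are linearly independent over $\mathbb F=\mathbb Q(\lambda)$.

**Lemma 1.** *Almost every $(\lambda,\kappa)$ is Diophantine. For $\nu=0$, so is every $\kappa$ whose coordinates are nonzero rational multiples of square roots of distinct primes.*

*Proof.* Start from (4) and introduce the $\kappa_i$ one at a time. An expression involving $\kappa_i$ has the form $q_0+\kappa_iq_1$, where $|q_1|\ge2^{-At^{\nu+1}}$ by induction. Its absolute value is below $2^{-A't^{\nu+1}}$ only on an interval of $\kappa_i$ of length at most $2\cdot2^{(A-A')t^{\nu+1}}$. There are $2^{O(t^{\nu+1})}$ expressions for each $t$. For large $A'$, the Borel–Cantelli lemma leaves only finitely many violations for almost every $\kappa_i$. Almost surely none of the expressions vanishes, so enlarging $A'$ removes these violations.

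In the second case, the sum in (5) is a nonzero element of a fixed number field. It has bounded denominator and conjugates of size $O(2^t)$. Its norm is bounded away from zero, which gives (5). ∎

We prove Theorems 1 and 2 for every Diophantine $(\lambda,\kappa)$.

**Lemma 2.** *Suppose $\nu\ge1$ and (4) holds. For every fixed real $x$ and all large $f$, there is $p\in\mathcal P_t$ with $t=O(f^{1/(\nu+1)})$ and $|x-p(\lambda)|\le2^{-f}$.*

*Proof.* The values of $\mathcal P_{s-1}$ at $\lambda$ lie in an interval of length $2^{O(s)}$. By the pigeonhole principle and (4), there is $a>0$ such that, for all large $s$, some $q_s\in\mathcal P_s$ satisfies
$$2^{-As^{\nu+1}}\le|q_s(\lambda)|\le2^{-as^{\nu+1}}.$$
Call $(t,f)$ *good* if every $x\in[-1,1]$ is within $2^{-f}$ of a value of $\mathcal P_t$. Since $\mathbb Z[\lambda]$ is dense, there are good pairs with $f$ as large as we wish.

Given such a pair, let $s=\lfloor(f/A)^{1/(\nu+1)}\rfloor$. Then $2^{-f}\le|q_s(\lambda)|\le2^{-\beta f}$ for a fixed $\beta>0$. Approximate $x$ by $p_1(\lambda)$, and then approximate $(x-p_1(\lambda))/q_s(\lambda)\in[-1,1]$ by $p_2(\lambda)$. The polynomial $p_1+q_sp_2$ shows that $(t+s+1,(1+\beta)f)$ is good.

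Under iteration, $f$ grows geometrically, so the increments of $t$ sum to $O(f^{1/(\nu+1)})$. A general $x$ is handled by subtracting an integer. ∎

### 3.3 Entropy Inequalities

For independent random vectors, data processing gives the standard inequalities (see [22])
$$h(A+C)\le h(A+B+C)\le h(A+B)+h(B+C)-h(B). \tag{6}$$
If $\mathbf N$ is a standard Gaussian $n$-vector independent of $A$, and $\sigma'>\sigma>0$, then
$$0\le h(A+\sigma'\mathbf N)-h(A+\sigma\mathbf N)\le n\log(\sigma'/\sigma). \tag{7}$$
The upper bound holds because more noise reduces mutual information. Thus a fixed change of noise variance changes entropies, conditional or not, by $O(n)$.

Let $X$ be a random vector in $\mathbb R^n$ with finite second moment and finite differential entropy, and let $X'$ be an independent copy. For real $a$, define
$$\|a\|_X=h(X+aX')-h(X).$$

**Theorem 3.** *For all real $a,b$,*
$$\|a+b\|_X\le\|a\|_X+\|b\|_X+\|1\|_X. \tag{8}$$
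*For all $\lambda\in\mathbb R^\nu$, $t\ge1$ and $p\in\mathcal P_t$,*
$$\|p(\lambda)\|_X\le C_\nu\,t\,\max\{\|1\|_X,\|\lambda_1\|_X,\dots,\|\lambda_\nu\|_X\}, \tag{9}$$
*where $C_\nu$ depends only on $\nu$.*

Inequality (8) is of a familiar kind, and the content of the theorem is (9). A polynomial in $\mathcal P_t$ takes about $t^{\nu+1}$ bits to describe, yet (9) charges only a factor $t$ for it. The proof is given in Appendix A.

## 4 Converse

We treat the three models together. Fix a large $P$ and a code with $\epsilon\le1/\log P$, so that the leakage and Fano terms are $O(n)$. Let $\tilde{\mathbf X}_j$ be $\mathbf X_j$ plus an independent standard Gaussian vector, and let $\tilde{\mathbf Y}_r=\sum_jc_{jr}\tilde{\mathbf X}_j$. Put
$$\Lambda=\frac n2\log P,\qquad S=n\sum_iR_i,\qquad x_j=h(\tilde{\mathbf X}_j),\qquad z_r=h\Big(\sum_{j\ne r}c_{jr}\tilde{\mathbf X}_j\Big).$$

### 4.1 Entropies of Nearly Optimal Codes

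We first derive the helper and secrecy penalty bounds of [1], keeping track of the interference entropies $z_r$. Independence of the inputs gives
$$x_j\le z_r+O(n),\qquad j\ne r. \tag{10}$$
Fano's inequality, (7) and the power constraint give
$$nR_r\le h(\tilde{\mathbf Y}_r)-z_r+O(n)\le\Lambda-z_r+O(n),\qquad r\le K. \tag{11}$$
Let $r$ be untrusted, and regard $W_r$ as a constant if $r>K$. Then
$$I(W_{-r};\mathbf Y_r|W_r)\le I(W_{-r};\mathbf Y_r)+H(W_r|\mathbf Y_r)=O(n).$$
Writing $W$ and $\mathbf X$ for all the messages and inputs, we obtain
$$\begin{aligned}
z_r&\le h(\mathbf Y_r|W_r)+O(n)\le h(\mathbf Y_r|W)+O(n)\\
&=I(\mathbf X;\tilde{\mathbf Y}_r|W)+O(n)\le\sum_jI(\mathbf X_j;\tilde{\mathbf X}_j|W_j)+O(n)\\
&=\sum_j\big[x_j-I(W_j;\tilde{\mathbf X}_j)\big]+O(n)\le\sum_jx_j-S+O(n).
\end{aligned} \tag{12}$$
The last step uses $I(W_j;\mathbf Y_j)\le I(W_j;\tilde{\mathbf X}_j)+O(n)$, which follows by removing the interference and applying (7).

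Pair each transmitter with the cyclically next receiver in (10), and sum (11). This gives
$$\sum_jx_j\le\sum_{r\le K}z_r+O(n)\le K\Lambda-S+O(n). \tag{13}$$
For each $j$ there is an untrusted observer $r\ne j$. Combining (10) with (12) and summing over $j$ gives
$$KS\le(K-1)\sum_jx_j+O(n). \tag{14}$$
Hence $S\le D_K\Lambda+O(n)$. This is the converse of [1], and it suffices for Theorem 2.

For Theorem 1, define
$$\Delta=n+\max\{0,D_K\Lambda-S\},\qquad x^*=\frac{K\Lambda}{2K-1},$$
so that $S=(K-1)x^*+O(\Delta)$. By (13) and (14), both $\sum_jx_j$ and $\sum_{r\le K}z_r$ equal $Kx^*+O(\Delta)$.

By (12), $z_r\le x^*+O(\Delta)$ at every untrusted observer, and in particular at every eavesdropper. By (10), the same upper bound holds for every $x_j$. The value of $\sum_jx_j$ then forces $x_j\ge x^*-O(\Delta)$, and (10) transfers this lower bound to every $z_r$. Finally, the value of $\sum_{r\le K}z_r$ gives the upper bound at every receiver. We conclude that
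$$x_j=x^*+O(\Delta),\qquad z_r=x^*+O(\Delta)\qquad\text{for all }j,r. \tag{15}$$

### 4.2 From the Cross Gains to the Direct Gains

Write $A\sim B$ if $h(A)$, $h(B)$ and $h(A+B)$ all equal $x^*+O(\Delta)$, where the sum is formed from independent copies. By (6), this symmetric relation is transitive, with a change of constants. Since $\Delta\ge n$, it is preserved when both sides are multiplied by a fixed nonzero number. We use these rules a bounded number of times.

If $(j,r)$ and $(j',r)$ are distinct cross links, then (15) gives $c_{jr}\tilde{\mathbf X}_j\sim c_{j'r}\tilde{\mathbf X}_{j'}$. Let $X$ have the law of $\tilde{\mathbf X}_1$. Following paths in the spanning tree, we get $\tilde{\mathbf X}_j\sim X$ for all $j\neq1$, and hence also $X\sim X$.

Suppose $c_{jr}=\lambda_k$. Observer $r$ lies on some tree edge $(j',r)$, so
$$\lambda_kX\sim\lambda_k\tilde{\mathbf X}_j\sim\tilde{\mathbf X}_{j'}\sim X.$$
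Therefore
$$\|1\|_X,\ \|\lambda_1\|_X,\dots,\|\lambda_\nu\|_X=O(\Delta). \tag{16}$$

Fix $r\le K$. By Lemma 2, $\kappa_r=p(\lambda)+\eta$, where $|\eta|\le P^{-1/2}$ and $p\in\mathcal P_t$ with $t=O((\log P)^{1/\mu})$. The vector $X$ contains an independent standard Gaussian summand, and $\eta X'$ has bounded power. Hence $\|\eta\|_X=I(X';X+\eta X')=O(n)$. Theorem 3 and (16) now give
$$\|\kappa_r\|_X=O\big(\Delta(\log P)^{1/\mu}\big). \tag{17}$$

Let $(j,r)$ be a tree edge. By (11) and (6),
$$nR_r\le h(\kappa_r\tilde{\mathbf X}_r+\tilde{\mathbf X}_j)-x_j+O(n)\le\|\kappa_r\|_X+O(\Delta).$$
For the second inequality, apply (6) twice, using $\kappa_r\tilde{\mathbf X}_r\sim\kappa_rX$ and $\tilde{\mathbf X}_j\sim X$. Summing over $r$, we get
$$D_K\Lambda-\Delta\le S=O\big(\Delta(\log P)^{1/\mu}\big).$$
Thus $\Delta\ge cn(\log P)^{1-1/\mu}$ for some $c>0$. Since $\mu\ge2$, the summand $n$ in $\Delta$ is negligible for large $P$. This proves the converse of Theorem 1.

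## 5 Achievability

We show that, for Diophantine gains and every $\nu\ge0$, each user can achieve
$$R_i=\frac{K-1}{2K-1}\cdot\frac12\log P-O\big((\log P)^{\nu/(\nu+1)}\big) \tag{18}$$
with all observers untrusted. This completes the proofs of Theorems 1 and 2.

### 5.1 Background

Suppose that all users share a constellation that is nearly invariant under the cross gains and occupies $K/(2K-1)$ d.o.f. A receiver resolves only one d.o.f. At the resolution of the noise, the constellation and its dilate by $\kappa_i$ must therefore overlap in
$$\frac{2K}{2K-1}-1=\frac1{2K-1}$$
d.o.f. Transmitter $i$ can jam with the points responsible for this overlap. At its own receiver, they fall among the interference.

The $K$ jamming sets have just enough total size to mask the constellation. The difficulty is to show that almost no entropy is lost when they are added at an observer. We arrange this by building the constellation from a fixed number of layers with random weights. The averaging is in the spirit of Kaufman's proof of the projection theorem [23].

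### 5.2 General Achievable Scheme

For an integer $m\ge1$, put $w=m^{\nu+1}$ and define
$$B=B_m=\Big\{\sum_{\alpha\in\{0,\dots,m-1\}^\nu}b_\alpha\lambda^\alpha:\ b_\alpha\in2^{-m}\mathbb Z\cap[0,1)\Big\},$$
$$B^+=\Big\{\sum_{\alpha\in\{0,\dots,m\}^\nu}b_\alpha\lambda^\alpha:\ b_\alpha\in2^{-m}\mathbb Z\cap[-C_0,C_0)\Big\}.$$
These are monomial constellations of the kind used in [7], [15]. The integer $C_0$ is larger than $2K$ times the absolute value of each integer cross gain. By (4), distinct coefficient arrays give distinct points. Hence
$$\log|B|=w,\qquad\log|B^+|=w+O(m^\nu),\qquad\max_{b\in B^+}|b|\le2^{O(m^\nu)}. \tag{19}$$

**Lemma 3.** *There are positive constants $A_1,\gamma,C$, depending only on the channel, such that the following hold with $\varepsilon_0=2^{-A_1w}$.*

*(a) If a matrix has $K$ columns, and its $j$th column has entries in $\kappa_jB^+-B^+$, then every nonzero minor has absolute value at least $\varepsilon_0$.*

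*(b) If $b$ is uniform on $B$ or on $B^+$, then $\Pr[|b-x|\le\varepsilon]\le C\varepsilon^\gamma$ for all real $x$ and all $\varepsilon_0\le\varepsilon\le1$.*

*Proof.* A minor of order $\rho\le K$ is $2^{-m\rho}$ times an expression of the form (5) with $t=O(m)$. This proves (a).

For $1\le t\le m$, take the first $t$ fractional binary digits of the coefficients with $\alpha\in\{0,\dots,t-1\}^\nu$. This writes $b$ as a uniform point of $B_t$ plus an independent variable. By (4), the points of $B_t$ are separated by at least $2^{-A_2t^{\nu+1}}$ for a constant $A_2$. So the probability in (b) is at most $2^{-t^{\nu+1}}$ whenever $2\varepsilon<2^{-A_2t^{\nu+1}}$.

Take the largest such $t\le m$. If $t=m$, the bound is at most $\varepsilon^{1/A_1}$. If $t<m$, maximality bounds it by $(2\varepsilon)^{1/(2^{\nu+1}A_2)}$. If there is no such $t$, then $\varepsilon$ is bounded below and (b) holds for large $C$. ∎

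Fix the number of layers $\ell$ to be a multiple of $K$ with
$$\ell\ge K(2K^2+A_1),\qquad\ell\gamma\ge2K^2. \tag{20}$$
This number does not depend on $m$. Define the resolution $\delta$ by
$$\log\frac1\delta=\frac{2K-1}{K}\,\ell w. \tag{21}$$
For weights $\theta\in[0,1]^\ell$, to be chosen below, the jamming set of user $i$ is
$$\mathcal U_i=\big\{(u,u')\in(B-B)^\ell\times(B-B)^\ell:\ |\theta\cdot(\kappa_iu-u')|\le\delta\big\}.$$
Over the $2^{2\ell w}$ pairs $v,v'\in B^\ell$, the numbers $\theta\cdot(\kappa_iv-v')$ lie in an interval of length $2^{O(m^\nu)}$. Take a most populated subinterval of length $\delta$, and subtract one of its pairs from all of them. This shows that, for every $\theta$,
$$\log|\mathcal U_i|\ge2\ell w-\log\frac1\delta-O(m^\nu)=\frac{\ell w}K-O(m^\nu). \tag{22}$$

Let the message symbol $V_i$ be uniform on $B^\ell$, and let $(U_i,U_i')$ be uniform on $\mathcal U_i$, all independently. Transmitter $i$ sends
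$$X_i=\delta^{-1}\,\theta\cdot(V_i+U_i). \tag{23}$$
Its amplitude is at most $2^{C_1m^\nu}/\delta$ for a constant $C_1$. Choose the largest $m$ for which this bound meets all the power constraints. Since $(m+1)^{\nu+1}-m^{\nu+1}=O(m^\nu)$,
$$\log\frac1\delta=\frac12\log P+O(m^\nu),\qquad m^\nu=\Theta\big((\log P)^{\nu/(\nu+1)}\big). \tag{24}$$

At observer $r$, define the mask and the total interference by
$$M_r=U_r'+\sum_{j\ne r}c_{jr}U_j,\qquad J_r=M_r+\sum_{j\ne r}c_{jr}V_j.$$
The choice of $C_0$ ensures that $J_r\in(B^+)^\ell$. The output is
$$Y_r=\delta^{-1}\theta\cdot(\kappa_rV_r+J_r)+\xi_r+N_r,\qquad \xi_r=\delta^{-1}\theta\cdot(\kappa_rU_r-U_r'), \tag{25}$$
and $|\xi_r|\le1$. Here and below, terms belonging to user $r$ are omitted when $r>K$.

### 5.3 Performance Analysis

For $u,u'\in\mathbb F^K$, put $y(u,u')=(\kappa_ju_j-u_j')_{j\le K}\in\mathbb R^K$. This map is injective, because no $\kappa_j$ lies in $\mathbb F$. Two jamming choices give the same mask at observer $r$ exactly when their difference satisfies, in each layer,
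$$u_r'+\sum_{j\ne r}c_{jr}u_j=0. \tag{26}$$
Let $\mathcal S_r$ be the set of solutions of (26) in $(B^+)^{2K}$. Then $|\mathcal S_r|\le|B^+|^{2K-1}$.

**Lemma 4.** *If $L\subset\mathbb R^K$ is a real subspace of dimension $\rho\ge1$, then at most $|B^+|^{2\rho-1}$ elements $s\in\mathcal S_r$ have $y(s)\in L$.*

*Proof.* The solutions of (26) in $\mathbb F^{2K}$ with $y\in L$ form an $\mathbb F$-vector space $\mathcal L$. A space of dimension $q$ projects injectively onto some $q$ coordinates, so it suffices to show that $\dim\mathcal L\le2\rho-1$.

Choose a set $T$ of $\rho$ coordinates onto which $L$ projects injectively. Then $\mathcal L$ projects injectively onto the $2\rho$ coordinates $(u_j,u_j')_{j\in T}$. Suppose this projection is onto, and fix $i\in T$. There are $s,\hat s\in\mathcal L$ whose $i$th pairs are $(0,-1)$ and $(1,0)$, respectively, and whose other pairs in $T$ vanish.

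The vectors $y(\hat s)$ and $\kappa_iy(s)$ lie in $L$ and agree on $T$, so they are equal. For $j\notin T$, this says that
$$\kappa_j\hat u_j-\hat u_j'=\kappa_i\kappa_ju_j-\kappa_iu_j'.$$
Since $1,\kappa_i,\kappa_j,\kappa_i\kappa_j$ are linearly independent over $\mathbb F$, all four coefficients vanish. So $s$ and $\hat s$ are supported on their $i$th pairs. But (26) contains either $u_i$ or $u_i'$ with a nonzero coefficient, so one of them violates (26). This is a contradiction. ∎

For a tuple $(s_1,\dots,s_\ell)\in\mathcal S_r^\ell$, let $\mathsf Y$ be the $\ell\times K$ matrix with rows $y(s_l)$. Let $\mathcal N_r(\theta)$ count the tuples with $\|\theta^T\mathsf Y\|_\infty\le2\delta$. This quantity controls secrecy.

For each $r\le K$, fix a transmitter $j\ne r$ and let $O_r=\kappa_rV_r+c_{jr}V_j$. With $O_r'$ an independent copy, put $\pi_r(\theta)=\Pr[|\theta\cdot(O_r-O_r')|\le\delta]$. This quantity controls reliability.

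**Lemma 5.** *There is $\theta\in[0,1]^\ell$ such that $\mathcal N_r(\theta)\le2^{O(m^\nu)}$ for all observers and $\pi_r(\theta)=O(\delta)$ for all receivers.*

*Proof.* Choose $\theta$ uniformly. By Markov's inequality, it is enough to prove the bounds in expectation. We use the following consequence of dyadic summation. If $Q\ge0$ is a random variable with $\Pr[Q\le\varepsilon]=O(\varepsilon^2)$ for $\varepsilon_0\le\varepsilon\le1$, then
$$\mathbb E\big[Q^{-1};\,Q\ge\varepsilon_0\big]=O(1). \tag{27}$$

Suppose $\mathsf Y$ has rank $\rho\ge1$, and let $Q$ be the largest absolute value of its minors of order $\rho$. Fixing the coordinates of $\theta$ outside the rows of that minor, and changing variables, gives
$$\Pr_\theta\big[\|\theta^T\mathsf Y\|_\infty\le2\delta\big]\le(4\delta)^\rho/Q. \tag{28}$$
We sum (28) according to the rank. Rank zero contributes one tuple.

*Ranks $1\le\rho<K$.* Choose $\rho$ spanning rows, and apply Lemma 4 to the others. The number of tuples is at most $\ell^\rho|B^+|^{(2K-1)\rho+(2\rho-1)\ell}$. Also $Q\ge\varepsilon_0$, by Lemma 3(a). By (19) and (21), the logarithm of the total contribution is at most
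$$w\Big[2K^2+A_1-\ell\Big(1-\frac\rho K\Big)\Big]+O(m^\nu).$$
The bracket is nonpositive by (20).

*Rank $K$.* In each layer, use (26) to eliminate one variable $u_j$ with $j\ne r$. Let the other $2K-1$ variables of every layer be independent and uniform on $B^+$, and let $Q$ be the largest absolute $K\times K$ minor of the resulting random matrix. By Lemma 3(a), the contribution is at most
$$|B^+|^{(2K-1)\ell}(4\delta)^K\,\mathbb E[Q^{-1};Q\ge\varepsilon_0]=2^{O(m^\nu)}\,\mathbb E[Q^{-1};Q\ge\varepsilon_0]. \tag{29}$$

Consider a block of $K$ rows. Condition on every free variable except $u_a'$ in row $a$, for $a=1,\dots,K$. The determinant is affine in each of these $K$ variables. Row $a$ varies in the direction $-e_a$, where $e_a$ is the $a$th unit vector, except that the direction of row $r$ also contains a multiple of $e_j$. Hence the product of all $K$ variables has coefficient $\pm1$.

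For any such polynomial $F$ in $q$ independent variables satisfying Lemma 3(b), we have
$$\Pr[|F|\le\varepsilon^q]\le qC\varepsilon^\gamma,\qquad\varepsilon_0\le\varepsilon\le1.$$
Indeed, write $F=b_1F_1+F_0$. When $|F_1|\ge\varepsilon^{q-1}$, the event confines $b_1$ to an interval of radius $\varepsilon$, and the remaining case follows by induction.

So the block determinant has absolute value at most $\varepsilon$ with probability $O(\varepsilon^{\gamma/K})$. There are $\ell/K$ independent blocks, and therefore $\Pr[Q\le\varepsilon]=O(\varepsilon^{\ell\gamma/K^2})=O(\varepsilon^2)$. By (27), the quantity (29) is at most $2^{O(m^\nu)}$. This proves the bound on $\mathbb E\,\mathcal N_r$.

*The bound on $\pi_r$.* Let $Q=\|O_r-O_r'\|_\infty$. Since $\kappa_r\notin\mathbb F$, we have $\Pr[Q=0]=2^{-2\ell w}\le\delta$. Otherwise $Q\ge\varepsilon_0$, by Lemma 3(a) for minors of order one. Applying Lemma 3(b) to the coordinates of $V_j$ gives $\Pr[Q\le\varepsilon]=O(\varepsilon^{\ell\gamma})$. Therefore
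$$\mathbb E_\theta\,\pi_r\le\delta+2\delta\,\mathbb E[Q^{-1};Q\ge\varepsilon_0]=O(\delta).\qquad∎$$

Fix $\theta$ as in Lemma 5. We first bound the leakage. Among the jamming choices that give one value of $M_r$, subtract a fixed choice from all of them. The differences are distinct tuples counted by $\mathcal N_r(\theta)$. By (22),
$$H(M_r)\ge\sum_j\log|\mathcal U_j|-\log\mathcal N_r(\theta)\ge\ell w-O(m^\nu).$$
On the other hand, $H(J_r)\le\ell\log|B^+|=\ell w+O(m^\nu)$. Given $V_r$ and $J_r$, the only unknown part of (25) is $\xi_r+N_r$, with $|\xi_r|\le1$. Hence
$$I(V_{-r};Y_r|V_r)\le I(V_{-r};J_r)+O(1)=H(J_r)-H(M_r)+O(1)=O(m^\nu). \tag{30}$$

Next we bound the information at the intended receiver. Let $Z=\delta^{-1}\theta\cdot O_r$. The output $Y_r$ is $Z+N_r$ plus independent terms, and $H(\lfloor Z\rfloor\,|\,Z+N_r)=O(1)$. Since entropy is at least collision entropy,
$$h(Y_r)\ge H(\lfloor Z\rfloor)-O(1)\ge-\log\pi_r(\theta)-O(1)\ge\log\frac1\delta-O(1).$$
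By (25), $h(Y_r|V_r)\le H(J_r)+O(1)$. It follows from (21) that
$$I(V_r;Y_r)\ge\frac{K-1}{2K-1}\log\frac1\delta-O(m^\nu). \tag{31}$$

It remains to turn these estimates into codes. The next lemma is the rate formula of [1, Theorem 2], stated for any $E$ and with unnormalized leakage. A short proof is given in Appendix B.

**Lemma 6.** *With the inputs (23), all positive rates*
$$R_i<I(V_i;Y_i)-\max_{r\ne i}I(V_i;Y_r|V_{-i})$$
*are simultaneously achievable, with $I(W_{-r};\mathbf Y_r)\to0$ at every observer.*

By the chain rule, $I(V_i;Y_r|V_{-i})\le I(V_{-r};Y_r|V_r)$ for $r\ne i$. Substituting (30), (31) and (24) gives (18).

## 6 Conclusion

For almost all gains, and for $K\ge3$ or $E\ge2$, the sum secrecy capacity falls short of its d.o.f. approximation by exactly the order $(\log P)^{1-1/\mu}$. Here $\mu-1$ is the number of independent cycles among the cross links, including the links to the eavesdroppers. An added eavesdropper therefore leaves the secure d.o.f. unchanged but raises the exponent of the gap. The direct gains do not enter the exponent, since jamming needs to align only to within the noise level. We have not determined the leading constant of the gap, and our bounds are not uniform in the gains.

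## Appendix A: Proof of Theorem 3

We drop the subscript $X$. The plan is to apply $p(\lambda)$ to many copies of $X$ at once, where it can be factored into a bounded number of simple matrices.

### A.1 The Cost of a Linear Map

Let $X^k$ denote $k$ independent copies of $X$. For a random $A\in(\mathbb R^n)^k$ with finite second moment, independent of $X^k$, define
$$\phi(A)=h(A+X^k)-kh(X)=I(A;A+X^k).$$
A real $k\times k'$ matrix $M$ acts on tuples of $n$-vectors. Define its cost by $c(M)=\phi(MX'^{k'})$. In particular, $c(aI_k)=k\|a\|$.

For arbitrarily dependent $A$ and $B$ of the appropriate sizes,
$$\phi(A,B)\le\phi(A)+\phi(B), \tag{32}$$
$$\phi(A+B)\le\phi(A)+\phi(B)+k\|1\|, \tag{33}$$
$$\phi(MA)\le\phi(A)+c(M). \tag{34}$$
Here (32) is subadditivity of entropy. For (33), data processing gives
$$\phi(A,B)\ge h(A+B+X^k+X'^k)-h(X^k+X'^k)\ge\phi(A+B)-k\|1\|.$$
For (34), observe that
$$h(MA+X^k)\le h\big(M(A+X'^{k'})+X^k\big)\le I(A;A+X'^{k'})+h(MX'^{k'}+X^k).$$

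Inequality (33) proves (8), and (34) gives $c(M_1M_2)\le c(M_1)+c(M_2)$. In particular, $\|ab\|\le\|a\|+\|b\|$ and $\|2\|\le3\|1\|$. We also have $\|-1\|\le2\|1\|$, because for a third copy $X''$,
$$2h(X+X'')\ge h(X+X'',X'+X'')=h(X-X',X+X'')\ge h(X-X')+h(X'').$$

### A.2 Sparse Zero-One Matrices

The next lemma adapts the argument of [19, Section 3] to differential entropy and side information.

**Lemma 7.** *For every integer $s\ge1$, there is a random variable $T$, jointly distributed with $X$, such that $I(X;T)\le s\|1\|$ and the following holds. If $(X_i,T_i)$ are independent copies of $(X,T)$ and*
$$g_j=h(X_1+\dots+X_j\,|\,T_1,\dots,T_j),$$
*then $g_j-g_1\le4s\|1\|$ for $1\le j\le2^s$.*

*Proof.* The entropy power inequality gives $\|1\|>0$. Put $\varepsilon=2^{-s}\|1\|$. Over all $T$ with $I(X;T)<\infty$, consider the nonnegative functional
$$\tau(T)=g_2-g_1+\tfrac1sI(X;T).$$
A constant $T$ gives the value $\|1\|$. Choose $T$ with $\tau(T)\le\|1\|$ and with $\tau(T)$ within $\varepsilon$ of the infimum. Then $I(X;T)\le s\|1\|$ and $g_2-g_1\le\|1\|$. The $g_j$ are finite and nondecreasing.

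For $j\ge2$, give $X_1$ the side information $\hat T=(T_1,\dots,T_j,X_1+\dots+X_j)$. Then
$$h(X_1|\hat T)=g_1+g_{j-1}-g_j.$$
Let $(X_1',\hat T')$ be an independent copy. If we retain all the $T_i$ and $T_i'$, but only the total of the two sums, we obtain
$$h(X_1+X_1'|\hat T,\hat T')\le g_2+g_{2j-2}-g_{2j}.$$
The inequality $\tau(\hat T)\ge\tau(T)-\varepsilon$ therefore implies
$$g_{2j}-g_{2j-2}\le(1+1/s)(g_j-g_{j-1})+\varepsilon.$$
Summing over $2\le j\le q$, for $1\le q\le2^s$, gives
$$g_{2q}-g_1\le(1+1/s)(g_q-g_1)+2\|1\|.$$
After $s$ iterations, $g_{2^s}-g_1\le2(e-1)s\|1\|\le4s\|1\|$. ∎

**Lemma 8.** *A $k\times k$ zero-one matrix $M$ with at most $2^s$ ones in each row satisfies $c(M)\le6ks\|1\|$.*

*Proof.* Attach the side information of Lemma 7 to each of the $k$ inputs. Then
$$c(M)\le kI(X;T)+h(MX'^k+X^k|T^k)-kh(X).$$
Bound the conditional entropy by the sum over rows. By (6), applied given $T^k$, a row with $j\ge1$ ones contributes at most
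$$h(X+X_1'|T_1)+g_j-g_1\le h(X)+(1+4s)\|1\|.$$
A zero row contributes $h(X)$. ∎

### A.3 Matrices of Powers

Put $\lambda_0=2$ and $\Gamma=\max\{\|1\|,\|-1\|,\|\lambda_0\|,\dots,\|\lambda_\nu\|\}$. By Section A.1, $\Gamma$ is at most three times the maximum in (9).

**Lemma 9.** *Let $x$ be one of $\lambda_0,\dots,\lambda_\nu$, and let $b,s\ge1$ be integers. Suppose that a $k\times k$ matrix $M$ has at most $2^s$ nonzero entries in each row, each a power of $x$ with exponent in $\{0,\dots,b^2-1\}$. Then $c(M)\le k(4b^2+6bs)\Gamma$.*

*Proof.* As in [18], write each exponent as $ba'+a$ with $0\le a,a'<b$. Then $M=M_3M_2M_1$, with the following factors.

The matrix $M_1$ replaces each input $v$ by $(v,xv,\dots,x^{b-1}v)$. Each of these powers costs at most $b\Gamma$, so (32) gives $c(M_1)\le kb^2\Gamma$.

The matrix $M_2$ is $bk\times bk$. It has a one in row $(i,a')$ and column $(j,a)$ when the exponent of $M_{ij}$ is $ba'+a$, and zeros elsewhere. Lemma 8 gives $c(M_2)\le6kbs\Gamma$.

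The matrix $M_3$ maps each group $(v_0,\dots,v_{b-1})$ to $\sum_{a'}x^{ba'}v_{a'}$. Evaluate this sum by Horner's rule. By (33) and (34), each step costs at most $\|x^b\|+2\|1\|\le3b\Gamma$. Hence $c(M_3)\le3kb^2\Gamma$. ∎

### A.4 Factorization of the Polynomial

Separate the positive and negative coefficients of $p\in\mathcal P_t$, and expand them in binary. By (8) and the bound on $\|-1\|$, it suffices to treat a sum of monomials
$$F=\sum_{a=1}^q\ \prod_{i=0}^\nu\lambda_i^{\alpha_{ai}},\qquad0\le\alpha_{ai}\le t,\qquad1\le q\le(t+1)^{\nu+1}.$$
We use the generalized Clifford algebra construction of [17]. Let $d\ge2$ be the least power of two with $d\ge\nu+1$, and let $\zeta$ be a primitive $d$th root of unity. For the moment, regard the $\lambda_i$ as indeterminates.

Let $L_a$ be the $d\times d$ cyclic shift with weights $\lambda_0^{\alpha_{a0}},\dots,\lambda_\nu^{\alpha_{a\nu}},1,\dots,1$, and let $\Omega=\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1})$. Then $\Omega L_a=\zeta L_a\Omega$, and $L_a^d$ is the $a$th monomial times the identity. Form the $q$-fold tensor products
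$$\Phi_a=\Omega\otimes\dots\otimes\Omega\otimes L_a\otimes I\otimes\dots\otimes I,$$
with $L_a$ in position $a$. For $a<a'$, we have $\Phi_{a'}\Phi_a=\zeta\Phi_a\Phi_{a'}$.

If $BA=\zeta AB$, then $(A+B)^d=A^d+B^d$, since the intermediate Gaussian binomial coefficients vanish at $\zeta$. By induction, $M=\sum_a\Phi_a$ satisfies
$$M^d=F\cdot I. \tag{35}$$
The matrices $\Phi_a$ have disjoint supports, because $\Phi_a$ shifts only the $a$th tensor index. Thus each row of $M$ has $q$ nonzero entries, each a power of $\zeta$ times a power of a single $\lambda_i$.

Replace $\zeta$ by the signed cyclic permutation matrix of size $d/2$ whose $(d/2)$th power is $-I$. This matrix satisfies the minimal polynomial of $\zeta$, so (35) is preserved. Substituting the real values of the $\lambda_i$, we obtain a real $k\times k$ matrix $M$, for some $k$. Each row has at most $q$ nonzero entries, each of the form $\pm\lambda_i^a$ with $0\le a\le t$.

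Split $M$ into $2(\nu+1)$ matrices according to $i$ and the sign. Up to sign, Lemma 9 applies to each, with $b=\lceil\sqrt{t+1}\,\rceil$ and $s=\lceil(\nu+1)\log(t+1)\rceil$. Both $b^2$ and $bs$ are $O_\nu(t)$. By (33) and (34), $c(M)=O_\nu(kt\Gamma)$. Finally, (35) gives
$$k\|F\|=c(M^d)\le d\,c(M)=O_\nu(kt\Gamma).$$
Dividing by $k$ proves (9). ∎

## Appendix B: Proof of Lemma 6

Choose $R_i'>\max_{r\ne i}I(V_i;Y_r|V_{-i})$ with $R_i+R_i'<I(V_i;Y_i)$. For each message, codebook $\mathcal C_i$ contains $2^{nR_i'}$ words drawn i.i.d. from the law of $V_i$. The encoder picks one of them uniformly, and applies (23) with fresh jamming in each channel use.

Averaged over the codebooks, the words sent by the other users are i.i.d. and independent of $\mathcal C_i$. The usual random coding argument therefore makes the average error probability at receiver $i$ tend to zero.

For $r\ne i$, consider the memoryless channel from $V_i$ to $(Y_r,V_{-i})$. Let $\imath_n$ be its information density over $n$ uses, which has mean $nI(V_i;Y_r|V_{-i})$. Bound the leakage by the divergence from the product output law, and apply Jensen's inequality to the words that were not sent, as in [24]. This gives
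$$I(W_i;\mathbf Y_r,\mathbf V_{-i}|\mathcal C_i)\le\mathbb E\log\big(1+2^{\imath_n-nR_i'}\big).$$
The single-letter density is at most $\ell w$. The Chernoff bound therefore shows that the right side tends to zero.

Let $\mathcal C$ denote all the codebooks. The other messages and codebooks affect $\mathbf Y_r$ only through $\mathbf V_{-i}$. By independence and the chain rule,
$$I(W_{-r};\mathbf Y_r|\mathcal C)\le\sum_{i\ne r}I(W_i;\mathbf Y_r,\mathbf V_{-i}|\mathcal C_i)\to0.$$
Some choice of the codebooks makes the sum of all error probabilities and leakages tend to zero. ∎
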